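# The Exact Measurement Threshold and Optimal Weights for Low-Rank Matrix Recovery with Subspace Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted nuclear norm can use estimates of the column and row spaces of an $n\times n$ matrix of rank $r$ to recover it from fewer measurements. We determine how many Gaussian measurements this method needs. For $r=o(n)$ we give a deterministic formula with vanishing relative error, valid for all weights, all principal angles and prior subspaces of any dimension between $r$ and $n-r$. For $r$ proportional to $n$ we identify the threshold as the value of a limiting convex program. These results correct and replace a formula of Daei, Amini and Haddadi. For $r=o(n)$, a prior lowers the leading term of the threshold exactly when its overlap with the truth differs from that of a random subspace. When the principal angles on each side are equal, we prove uniqueness of the optimal weights and obtain explicit formulas.

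**Index Terms.** Matrix sensing, phase transition, statistical dimension, subspace prior information.

## I. Introduction

Let $X\in\mathbb R^{n\times n}$ have rank $r$, and let $y=\mathcal A(X)$ consist of $m$ independent Gaussian measurements. For $r\ll n$, nuclear norm minimization needs about $6nr$ measurements [5], [6]. Often one also has estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of the column and row spaces $\mathcal U,\mathcal V$, of dimension $r'$ with $r\le r'\le n-r$. Following [2], [3], Daei, Amini and Haddadi [1] study the program

$$\min_Z\|h_w(Z)\|_*\quad\text{s.t.}\quad\mathcal A(Z)=y,\tag{1}$$

$$h_w(Z)=w_1P_{\widetilde{\mathcal U}}ZP_{\widetilde{\mathcal V}}+w_2P_{\widetilde{\mathcal U}}ZP_{\widetilde{\mathcal V}^\perp}+w_3P_{\widetilde{\mathcal U}^\perp}ZP_{\widetilde{\mathcal V}}+w_4P_{\widetilde{\mathcal U}^\perp}ZP_{\widetilde{\mathcal V}^\perp},$$

where the weights are positive and $w_1w_4=w_2w_3$.

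### A. Motivations

The main result of [1] (Proposition 3 with Lemmas 1 and 2 there) is an expression in the weights and the principal angles. It is stated to be a tight upper bound on the threshold of (1), with a unique minimizer. Remark 1 below shows that the expression is not an upper bound. It also shows that no function of the weights and angles alone can be tight. The location of the threshold and the best choice of weights therefore remain to be found.

### B. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for Euclidean length. Distances are Frobenius distances, and $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. The space $T=\{Z:P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}=0\}$ has dimension $r(2n-r)$. We put $c_d=\cos(\pi/(2d))$.

### C. Contributions

1. *The threshold at sublinear rank* (Theorem 1). The error is $o(nr)$, and the lower bound is uniform over all weights.
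2. *The threshold at proportional rank* (Theorem 2).
3. *A criterion for a useful prior* (Theorem 3). The neutral case is a mean squared cosine of $r'/n$, rather than an angle of $45^\circ$.
4. *Optimal weights for equal angles* (Theorem 4). For example, if all angles equal $\theta$ and $r\ll r'\ll n$, the best threshold is
$$\big(2+2\sin^2\theta+2\sqrt{1-\cos^4\theta}+o(1)\big)nr.$$

### D. Intuition

The threshold is the mean squared distance from a Gaussian matrix to the cone generated by the subdifferential. The space $T$ contributes about $2nr$, whatever the weights. The subdifferential must then be scaled until it covers most of the Gaussian matrix on $T^\perp$, which enlarges its component in $T$ and gives a second term. A third term arises from the few rows and columns of $T^\perp$ on which the subdifferential is thin or off center.

### E. Roadmap

Section II fixes coordinates. Sections III and IV state the results, Section V gives numerical values, and Section VI discusses earlier work. Section VII states the technical lemmas and Section VIII concludes. The proofs are in the Appendix.

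## II. Preliminaries

### A. Principal angles and weights

Replacing both priors by their orthogonal complements if necessary, we assume $r'\le n/2$. By the CS decomposition, $\mathcal U$ has an orthonormal basis

$$u_i=\cos\theta_u(i)\,\tilde u_i+\sin\theta_u(i)\,\tilde u_i^\perp,\qquad 1\le i\le r,$$

with orthonormal $\tilde u_i\in\widetilde{\mathcal U}$ and $\tilde u_i^\perp\in\widetilde{\mathcal U}^\perp$. The $\theta_u(i)$ are the principal angles, in any order. Define $v_j$ and $\theta_v(j)$ in the same way for $\mathcal V$.

Write $w=(\sqrt{p_1q_1},\sqrt{p_1q_2},\sqrt{p_2q_1},\sqrt{p_2q_2})$ with $p_j,q_j>0$. Set

$$x_i=p_1\cos^2\theta_u(i)+p_2\sin^2\theta_u(i),\quad \ell_i=(p_2-p_1)\sin\theta_u(i)\cos\theta_u(i),\quad a_i=\sqrt{p_1p_2/x_i}.$$

Define $y_j,\ell_j',b_j$ likewise from $q$ and $\theta_v$. Let $O$ be the orthogonal polar factor of the invertible matrix with entries $\sqrt{x_iy_j}\,u_i^TXv_j$, and put

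$$\beta=\sum_{i,j}O_{ij}^2\Big(x_iy_j+\frac{\ell_i^2y_j}{x_i}+\frac{\ell_j'^2x_i}{y_j}\Big),\qquad E_{ij}=\frac{O_{ij}\ell_i\ell_j'}{\sqrt{x_iy_j}}.\tag{2}$$

With $n_1=r'-r$ and $n_2=n-r-r'$, let

$$L=\operatorname{diag}(a,\sqrt{p_1}I_{n_1},\sqrt{p_2}I_{n_2}),\qquad R=\operatorname{diag}(b,\sqrt{q_1}I_{n_1},\sqrt{q_2}I_{n_2}),$$

and pad $E$ with zeros to the same size. The change $(p,q)\to(cp,q/c)$ preserves $w$, $\beta$, $E$ and the map $H\mapsto LHR$. The change $(p,q)\to(tp,tq)$ multiplies $\beta$ by $t^2$ and the other three by $t$.

We call $X$ *aligned* if the bases can be chosen with $O=I$. This holds when the $u_i,v_i$ are singular vectors of $X$, which [1] tacitly assumes. It also holds when the angles on one side are all equal, since the bases on that side can then be rotated freely.

### B. Descent cones and statistical dimension

Let $f=\|h_w(\cdot)\|_*$. The statistical dimension of its descent cone at $X$ is

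$$\delta(w)=\mathbb E\min_{t\ge0}\operatorname{dist}^2(G_0,t\,\partial f(X)),$$

where $G_0$ is standard Gaussian. By [5, Theorem 7.1], program (1) recovers $X$ if $m\ge\delta+\lambda$ and fails if $m\le\delta-\lambda$, each with probability at least $1-4e^{-\lambda^2/(8(\delta+\lambda))}$. Thus $\delta(w)$ is the threshold.

## III. The Measurement Threshold

### A. Sublinear rank

Let $n\to\infty$ with $r/n\to0$. Every such sequence has a subsequence in one of two regimes.

- **Narrow priors:** $r'=O(r)$. Put $\gamma=0$, $k=r'$ and $J=\{2\}$.
- **Wide priors:** $r'/r\to\infty$ and $r'/n\to\gamma\in[0,\frac12]$. Put $k=r$ and $J=\{1,2\}$.

In both regimes set $\gamma_1=\gamma$ and $\gamma_2=1-\gamma$. Sums over blocks run over $j\in J$.

The *core* $(L_0,R_0,E_0)$ consists of the leading $k\times k$ blocks of $L,R,E$. The other coordinates form the *bulk blocks*, of dimensions $n_j$ for $j\in J$. We also use spaces with the same core and bulk blocks of other dimensions. On these, $L$ and $R$ still act on block $j$ by $\sqrt{p_j}$ and $\sqrt{q_j}$, and $E$ is $E_0$ padded with zeros. Let $\Pi_j$ be the projection onto block $j$, and define

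$$N(H)=\sum_j\sqrt{\gamma_j}\big(\|\Pi_jH\|_*+\|H\Pi_j\|_*\big),\qquad \varphi(H)=\langle E,H\rangle+\|LHR\|_*.$$

On the space whose bulk blocks have dimension $h$, put

$$\psi_h(t)=\max_{\|H\|_F\le1}\big(N(H)-t\varphi(H)\big)_+^2,\qquad \psi(t)=\sup_h\psi_h(t).$$

Finally, maximizing over unit vectors $\alpha,\alpha'\in\mathbb R_+^J$, let

$$t_0=\max_{\alpha,\alpha'}\frac{\sum_j\sqrt{\gamma_j}(\alpha_j+\alpha_j')}{(\sum_jp_j\alpha_j^2)^{1/2}(\sum_jq_j\alpha_j'^2)^{1/2}},\qquad \Psi(w)=2+\frac1r\inf_{t\ge t_0}\{t^2\beta+\psi(t)\}.\tag{3}$$

The value $\Psi(w)$ does not change when $w$ is rescaled. We call the weights *admissible* if $t_0\le1$. For narrow priors, $t_0=2/w_4$.

**Theorem 1.** *In either regime, for every fixed $w$,*
$$\delta(w)=nr\,\big(\Psi(w)+o(1)\big).$$
*More precisely, for every fixed $B>0$,*
$$\min\{\Psi(w),B\}-o(1)\le\frac{\delta(w)}{nr}\le(1+o(1))\Psi(w).\tag{4}$$
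*Both bounds are uniform in $X$, the priors and the weights, with one exception. For wide priors with $\gamma=0$, the upper bound is asserted only for bounded $w_{\max}/w_{\min}$.*

The proof is in Appendix F. The next two propositions, proved in Appendices B and E, serve to evaluate $\Psi$.

**Proposition 1.** *The weights are admissible if and only if there are $\sigma,\sigma'>0$ such that, with $0/0=0$,*
$$p_j\ge\sigma,\quad q_j\ge\sigma'\ \ (j\in J),\qquad \sum_j\frac{\gamma_j}{p_j-\sigma}\le\sigma',\qquad \sum_j\frac{\gamma_j}{q_j-\sigma'}\le\sigma.\tag{5}$$
*If in addition*
$$\begin{pmatrix}L_0^2-\sigma I&E_0\\E_0^T&R_0^2-\sigma'I\end{pmatrix}\succeq0,\tag{6}$$
*then $\psi(1)=0$. In that case $\Psi\le2+\beta/r$, with equality when $t_0=1$.*

**Proposition 2.** *For admissible weights the following hold.*

*(a) If the core is a direct sum of smaller cores, then $\psi(1)$ is the sum of their values.*

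*(b) For every integer $d\ge2$, $\psi(1/c_d)\le c_d^{-2}\psi_{2^dk}(1)$.*

*(c) If $J=\{2\}$, then $\psi(1)=\psi_{2k}(1)$.*

For aligned $X$, the core is the direct sum of the scalar cores $(a_i,b_i,E_{ii})$ and $k-r$ copies of $(\sqrt{p_1},\sqrt{q_1},0)$. For narrow priors, each summand of $\psi$ is therefore a maximum over $3\times3$ matrices. For wide priors, part (b) gives $\Psi$ within a factor $c_d^2$ from problems whose size depends only on $d$.

**Remark 1** (The formula in [1]). Lemma 1 below gives $\delta(w)\ge r(2n-r)-1$. Take $r'=r$, zero angles, $w=(\lambda^2,\lambda,\lambda,1)$ and $t=1/\lambda$. For small $\lambda$, the expression $\Psi_t$ of [1, Proposition 3] equals $3r^2+r\lambda^2$, which is less than $\delta(w)$ whenever $n>2r$. By continuity, the same failure occurs for small positive angles.

Next take $r=r'=2$, angles $(0^\circ,90^\circ)$ on both sides, and $p=q=(1,2)$. Proposition 1 applies with $\sigma=\sigma'=t_0=1$. It gives $\Psi=9/2$ for $X=u_1v_1^T+u_2v_2^T$ and $\Psi=4$ for $X=u_1v_2^T+u_2v_1^T$. So the weights and angles do not determine the threshold.

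### B. Proportional rank

Fix $p,q$ and let $r/n\to\kappa>0$. Assume that $\beta/r\to\bar\beta$ and that the normalized trace of every word in $L,R,E,E^T$ converges. For aligned $X$, this holds whenever $r'/n$ and the empirical law of the pairs $(\theta_u(i),\theta_v(i))$ converge.

Realize the limits as $L_\infty,R_\infty,E_\infty$ in a tracial von Neumann algebra with $L^2$ norm $\|\cdot\|_2$, together with a standard circular element $C$ that is $*$-free from them.

**Theorem 2.** *Under these assumptions,*
$$\frac{\delta(w)}{n^2}\to\kappa(2-\kappa)+\min_{t\ge0,\ \|Z\|\le t}\Big\{\kappa\bar\beta t^2+(1-\kappa)\big\|\sqrt{1-\kappa}\,C-tE_\infty-L_\infty ZR_\infty\big\|_2^2\Big\}.$$

The proof is in Appendix G. The limit is not in closed form, but the proof gives a geometrically convergent recursion for the minimum at each $t$.

## IV. Finding the Optimal Weights

Define the overlaps $o_u=\frac1r\sum_i\cos^2\theta_u(i)$ and $o_v=\frac1r\sum_i\cos^2\theta_v(i)$. A uniformly random prior has expected overlap $r'/n$.

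**Theorem 3.** *In either regime of Theorem 1, suppose that $o_u$ and $o_v$ converge. If both limits equal $\gamma$, then $\inf_w\delta(w)/(nr)\to6$. Otherwise some fixed $w$ satisfies $\limsup\delta(w)/(nr)<6$.*

The proof is in Appendix H.

Now let all column angles equal $\theta_u$ and all row angles equal $\theta_v$, both fixed in $(0,\pi/2)$. We drop the indices on $x,y,\ell,\ell'$. Each $w$ has exactly one representative $(p,q)$ on the hyperplane $x=y$. On that hyperplane,
$$\beta/r=x^2+\ell^2+\ell'^2.$$

**Theorem 4.** *(a) For every $n$, the function $\mathbb E\operatorname{dist}^2(G_0,\partial f(X))$ is strictly convex in $(p,q)$ on the hyperplane $x=y$. So is $\beta+\psi(1)$, where it is finite.*

*(b) For wide priors, the convex quadratic problem*
$$\Psi^*=2+\min\{x^2+\ell^2+\ell'^2:\ (p,q)\text{ admissible},\ x=y\}$$
*has a unique solution. Its weights $w^*$ satisfy*
$$\lim\frac{\delta(w^*)}{nr}=\lim\ \inf_w\frac{\delta(w)}{nr}=\Psi^*.$$

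*(c) In (b), let $\theta_u=\theta_v=\theta$. Then $p=q$. If $\gamma=0$, then with $z=\sqrt{1-\cos^4\theta}$,*
$$\Psi^*=2+2\sin^2\theta+2z,\qquad p\propto(z,\ 1+z).\tag{7}$$
*If $\gamma>0$, define for $0<\mu<1$*
$$A=\frac{\gamma\cos^2\theta}{\mu}+\frac{(1-\gamma)\sin^2\theta}{1-\mu},\quad D=\Big(\frac{1-\gamma}{1-\mu}-\frac\gamma\mu\Big)\sin\theta\cos\theta,\quad z=\sqrt{A^2+2D^2}.$$
*Then $\Psi^*=2+2\min_\mu(A+z)$, and $p\propto\big(z+\frac\gamma\mu,\ z+\frac{1-\gamma}{1-\mu}\big)$ at the minimizer.*

*(d) Let $r'=r=o(n)$, $\theta_u=\theta_v=\theta$ and $s=\sin\theta$. The limit of $\inf_w\delta(w)/(nr)$ exists and equals $2+8\theta^2+O(\theta^4)$ as $\theta\to0$. The weights $(4s^2,2s,2s,1)$ attain this expansion.*

The proof is in Appendix I.

## V. Numerical Values

The table evaluates (7); it is not a simulation. Without weights, the corresponding constant is $6$.

| $\theta$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ |
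|---|---|---|---|---|
| $\Psi^*$ | 2.85 | 3.82 | 4.73 | 5.44 |
| $w_1^*/w_4^*$ | 0.26 | 0.40 | 0.46 | 0.49 |

## VI. Related Works and Key Differences

The closest work is [1]. We take from it the program and the use of the statistical dimension as the optimality criterion. The triangular factorization behind Lemma 1 comes from [3] and [1]. The analysis in [1] replaces the spectral norm constraint on $T^\perp$ by nine block constraints, whereas we keep the constraint intact.

Eftekhari, Yang and Wakin [3] and Fazael Ardakani, Daei and Haddadi [4] give sufficient restricted isometry conditions, which do not locate the threshold. For $r'=r$ and equal angles, [3, Remark 3] recommends $w=(\lambda^2,\lambda,\lambda,1)$ with $\lambda^2=s/(1+s)$, where $s=\sin\theta$. Taking $p=q=(2\lambda^2,2)$ gives
$$a^2-1=\frac{1-s}{1+s},\qquad E_{ii}=2s\,\frac{1-s}{1+s}.$$
For $\theta\le30^\circ$, Proposition 1 then yields
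$$\Psi=2+\frac{4s^2(3-s)}{1+s}=2+12\theta^2+O(\theta^3).$$
By Theorem 4(d), the best coefficient of $\theta^2$ is $8$.

The papers [7], [8] treat matrix completion with subspace priors. The bounds in [5], [9] control the error made by exchanging $\mathbb E$ and $\min_t$ in the definition of $\delta$. They do not evaluate the distance for the weighted norm. For equal weights, Theorems 1 and 2 reduce to the known thresholds [5], [6].

Our proofs adapt several classical tools:

- Lemma 2 is a branching block version of the bidiagonal reduction of a Gaussian matrix [11].
- The lower bound in Lemma 3 uses a truncation of Popescu's Poisson kernel [12].
- The upper bound uses IMS localization [13] and the Chevet–Gordon comparison [15].
- Conditions (5) and (6) have the form of Lehner's norm formula [14].

## VII. Useful Lemmas

### A. The subdifferential

Let $\mathcal C=\{E+LWR:\|W\|\le1\}$. Its support function is $\varphi$, so
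$$\operatorname{dist}(G,t\mathcal C)=\max_{\|H\|_F\le1}\{\langle G,H\rangle-t\varphi(H)\}.\tag{8}$$

**Lemma 1.** *Let $g$ and the entries of $G\in\mathbb R^{(n-r)\times(n-r)}$ be independent $\mathcal N(0,1/n)$. Then*
$$\delta(w)=r(2n-r)-1+n\,\mathbb E\min_{t\ge0}\big\{(g-t\sqrt\beta)^2+\operatorname{dist}^2(G,t\mathcal C)\big\}.\tag{9}$$

### B. Analysis of large Gaussian matrices

In this subsection, $G$ has independent $\mathcal N(0,1/n)$ entries. It acts on a space with a core of dimension $k$ and bulk blocks of dimensions $n_j$, where $n_j/n\to\gamma_j$ and $k=o(\min_{j\in J}n_j)$. Both regimes of Theorem 1 satisfy these conditions.

**Lemma 2.** *Fix integers $M\ge0$ and $d\ge2$. On the row side and on the column side, let level $0$ be the span of the core and of $Mk$ coordinates from each bulk block. For large $n$, there are random, mutually orthogonal levels $0,\dots,d$ on each side, invariant under all $\Pi_j$, and a decomposition*
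$$G=\Gamma+G'+\Delta,\qquad\Gamma=\sum_j\sqrt{\gamma_j}(A_j+B_j^T),$$
*with the following properties.*

1. *For $\nu<d$, $A_j$ maps column level $\nu$ isometrically onto the part of row level $\nu+1$ in block $j$. It vanishes on the orthogonal complement of these column levels. The same holds for $B_j$ with rows and columns exchanged.*
2. *$G'$ and $G'^T$ vanish on the levels below $d$, and the block of $G'$ between the two levels $d$ is zero.*
3. *$\mathbb E\|\Delta\|_F^2=o(k)$.*

**Lemma 3.** *Fix integers $M\ge1$ and $d\ge2$. There are nonnegative functions $\varepsilon_1,\varepsilon_2,\zeta$ of $G$, not depending on the weights or the core, with $\mathbb E\varepsilon_i^2=o(k)$ and $\mathbb E\zeta^2\to0$, such that the following hold.*

*(a) For all weights, all cores and all $t\ge0$,*
$$\operatorname{dist}(G,t\mathcal C)\ge\sqrt{\psi_{Mk}(t)}-\varepsilon_1.$$

*(b) Let the weights be admissible, and let the core be a direct sum of one or more cores, of sizes $k_i$ and with functions $\psi_h^{(i)}$. Put $\omega=\min_{j,j'\in J}\sqrt{p_jq_{j'}}$ and $t=1/c_d+\zeta/\omega$. Then*
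$$\operatorname{dist}(G,t\mathcal C)\le t\Big(\sum_i\psi^{(i)}_{2^dk_i}(1)\Big)^{1/2}+\varepsilon_2.$$

The three lemmas are proved in Appendices A, C and D.

## VIII. Conclusion

We have located the phase transition of (1) at sublinear and at proportional rank. At sublinear rank we have also decided when a prior helps and computed optimal weights for equal angles. Uniqueness of the optimal weights for unequal angles, and a closed form at proportional rank, remain open.

## Appendix

We repeatedly use the identity
$$2\|LHR\|_*=\min_{H=\xi\eta^T}\big\{\|L\xi\|_F^2+\|R\eta\|_F^2\big\}.\tag{10}$$
The SVD of $LHR$ gives a minimizer with $\xi^TL^2\xi=\eta^TR^2\eta=S$, where $S$ is the diagonal matrix of nonzero singular values. We call this factorization *balanced*. A subscript $0$ denotes core rows. A *bulk matrix* is one whose core rows and core columns vanish.

### A. Proof of Lemma 1

We have $f(Z)=\|P^{1/2}ZQ^{1/2}\|_*$, where $P=p_1P_{\widetilde{\mathcal U}}+p_2P_{\widetilde{\mathcal U}^\perp}$ and $Q$ is defined likewise.

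Complete the $u_i$ to an orthonormal basis using the vectors $-\sin\theta_u(i)\tilde u_i+\cos\theta_u(i)\tilde u_i^\perp$, then $n_1$ vectors of $\widetilde{\mathcal U}$, then $n_2$ vectors of $\widetilde{\mathcal U}^\perp$. In this basis $P=F^TF$, with
$$F=\begin{pmatrix}F_1&F_2\\0&L\end{pmatrix},\qquad F_1=\operatorname{diag}(\sqrt{x_i}),\quad F_2=\big(\operatorname{diag}(\ell_i/\sqrt{x_i})\ \ \ 0\big).$$
Similarly $Q=F'^TF'$. Hence $f(Z)=\|FZF'^T\|_*$.

The matrix $FXF'^T$ is supported on its leading $r\times r$ block, which has polar factor $O$. The chain rule gives
$$\partial f(X)=\{F^T(O\oplus W)F':\|W\|\le1\}=\left\{\begin{pmatrix}F_1OF_1'&F_1OF_2'\\F_2^TOF_1'&E+LWR\end{pmatrix}:\|W\|\le1\right\}.$$
The three fixed blocks form a matrix $Z_0\in T$ with $\|Z_0\|_F^2=\beta$. Splitting $G_0/\sqrt n$ along $Z_0$, $T\cap Z_0^\perp$ and $T^\perp$ gives (9). ∎

### B. Proof of Proposition 1

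For vectors $\xi,\eta$,
$$N(\xi\eta^T)=|\eta|\sum_j\sqrt{\gamma_j}|\Pi_j\xi|+|\xi|\sum_j\sqrt{\gamma_j}|\Pi_j\eta|.$$
So admissibility says that $N(\xi\eta^T)\le|L\xi||R\eta|$ for bulk vectors. Summing over the columns of a balanced factorization shows that, for admissible weights,
$$N(H)\le\varphi(H)\quad\text{for every bulk matrix }H.\tag{11}$$

Suppose (5) holds. Use
$$2\sqrt{\gamma_j}|\Pi_j\xi||\eta|\le(p_j-\sigma)|\Pi_j\xi|^2+\frac{\gamma_j|\eta|^2}{p_j-\sigma}$$
and its counterpart for $q$ to obtain
$$2N(\xi\eta^T)\le\sum_j\big(p_j|\Pi_j\xi|^2+q_j|\Pi_j\eta|^2\big)+\sigma|\xi_0|^2+\sigma'|\eta_0|^2.$$
For bulk vectors this gives admissibility, after rescaling so that $|L\xi|=|R\eta|$. Under (6), the right side is at most $|L\xi|^2+|R\eta|^2+2\xi^TE\eta$. Summing over a balanced factorization gives $N\le\varphi$, so $\psi(1)=0$.

Conversely, admissibility is equivalent to nonnegativity on $\mathbb R^J\times\mathbb R^J$ of
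$$\Phi(\alpha,\alpha')=\sum_j(p_j\alpha_j^2+q_j\alpha_j'^2)-2|\alpha'|\sum_j\sqrt{\gamma_j}\alpha_j-2|\alpha|\sum_j\sqrt{\gamma_j}\alpha_j'.\tag{12}$$
Solvability of (5) is preserved by increasing $p,q$ and by $(p,q)\to(cp,q/c)$. We may therefore assume that $t_0=1$ and that the two denominator factors in (3) agree at a maximizer $(\alpha,\alpha')$. Then $\Phi$ attains its minimum value $0$ at that point.

Put $\sigma'=\sum\sqrt{\gamma_j}\alpha_j$ and $\sigma=\sum\sqrt{\gamma_j}\alpha_j'$. Stationarity gives $(p_j-\sigma)\alpha_j=\sqrt{\gamma_j}$. If $\gamma_j>0$, this forces $\alpha_j>0$ and $p_j>\sigma$. If $\gamma_j=0$, then either $p_j=\sigma$ or $\alpha_j=0$, and in the latter case $2(p_j-\sigma)=\partial_{\alpha_j}^2\Phi\ge0$. Thus $p_j\ge\sigma$ and $\sum\gamma_j/(p_j-\sigma)=\sigma'>0$. The same argument applies to $q$. ∎

### C. Proof of Lemma 2

We reveal $G$ in stages. Suppose levels $0,\dots,\nu$ have been chosen. Suppose also that, conditionally on what has been revealed, the compression of $G$ to the complements of the levels below $\nu$ has independent $\mathcal N(0,1/n)$ entries. This holds for $\nu=0$.

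Let $k'=O(k)$ be the dimension of level $\nu$. Put the block between the two levels $\nu$ into $\Delta$. Its expected squared norm is $k'^2/n=o(k)$. If $\nu=d$, stop and let $G'$ be the part of $G$ that remains.

Otherwise, for each $j$, let $Y$ be the block of $G$ from column level $\nu$ to the part of row block $j$ orthogonal to levels $0,\dots,\nu$. It has size $n'\times k'$ with $n'=n_j-O(k)\ge k'$, so it has full column rank almost surely. Define $A_j$ on level $\nu$ to be the polar factor of $Y$. Let its range be part $j$ of row level $\nu+1$, and put $Y-\sqrt{\gamma_j}A_j$ into $\Delta$. Do the same with $G^T$ to define $B_j$.

The revealed blocks are disjoint from the compression to the complements of levels $0,\dots,\nu$, so the induction continues.

Finally, if $s_i$ are the singular values of $Y$, then
$$\|Y-\sqrt{\gamma_j}A_j\|_F^2=\sum_i(s_i-\sqrt{\gamma_j})^2\le\sum_i|s_i^2-\gamma_j|\le\sqrt{k'}\,\|Y^TY-\gamma_jI\|_F,$$
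and
$$\mathbb E\|Y^TY-\gamma_jI\|_F^2=k'\Big(\frac{n'}n-\gamma_j\Big)^2+\frac{k'(k'+1)n'}{n^2}=o(k).$$
There are boundedly many blocks, so $\mathbb E\|\Delta\|_F^2=o(k)$. ∎

### D. Proof of Lemma 3

**(a)** Apply Lemma 2 with the given $M$ and a depth $d$, which in this part we are free to choose. Let $H$ be a matrix on level $0$ with $\|H\|_F\le1$. Choose contractions $Y_j=\Pi_jY_j$ and $Y_j'=\Pi_jY_j'$ on level $0$ such that
$$N(H)=\sum_j\sqrt{\gamma_j}\,\langle Y_j+Y_j'^T,H\rangle.$$
Their ranges lie in different blocks, so $\sum Y_jY_j^T\preceq I$ and $\sum Y_j'Y_j'^T\preceq I$.

Fix $0<\rho<1$. Starting from $U_{-1}=V_{-1}=0$, define maps from level $0$ into levels $0,\dots,\nu$, for $0\le\nu\le d$, by
$$U_\nu=\Big(I-\rho^2\sum_jY_jY_j^T\Big)^{1/2}+\rho\sum_jA_jV_{\nu-1}Y_j^T,$$
$$V_\nu=\Big(I-\rho^2\sum_jY_j'Y_j'^T\Big)^{1/2}+\rho\sum_jB_jU_{\nu-1}Y_j'^T.$$
These maps are the identity on the core and preserve each bulk block. The summands have orthogonal ranges, so
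$$I-U_\nu^TU_\nu=\rho^2\sum_jY_j(I-V_{\nu-1}^TV_{\nu-1})Y_j^T,$$
and symmetrically for $V_\nu$. By induction, $0\preceq I-U_\nu^TU_\nu\preceq\rho^{2\nu+2}I$, and $U_\nu-U_{\nu-1}$ has range in level $\nu$. The same holds for $V_\nu$. Consequently
$$U_d^TA_jV_d=\rho Y_jV_{d-1}^TV_d=\rho Y_jV_{d-1}^TV_{d-1}.$$
This is within $1-\rho+\rho^{2d}$ of $Y_j$ in spectral norm. Likewise, $V_d^TB_jU_d$ is within that distance of $Y_j'$.

Put $\widetilde H=U_dHV_d^T$. The maps $U_d,V_d$ are contractions that fix the core and preserve the blocks. Hence $\|\widetilde H\|_F\le1$ and $\varphi(\widetilde H)\le\varphi(H)$. Moreover, $\langle G',\widetilde H\rangle=0$ and $\|H\|_*\le\sqrt{(2M+1)k}$. Testing (8) with $\widetilde H$ gives
$$\operatorname{dist}(G,t\mathcal C)\ge\sqrt{\psi_{Mk}(t)}-4(1-\rho+\rho^{2d})\sqrt{(2M+1)k}-\|\Delta\|_F.$$

The decomposition of $G$ does not depend on $t$, the weights or the core. Let $\varepsilon_1$ be the supremum of $(\sqrt{\psi_{Mk}(t)}-\operatorname{dist}(G,t\mathcal C))_+$ over all of these. Letting $n\to\infty$, then $d\to\infty$, then $\rho\to1$, shows that $\mathbb E\varepsilon_1^2=o(k)$.

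**(b)** *The bulk.* Let $\zeta$ be the positive part of $\max\{\xi^TG\eta-N(\xi\eta^T)\}$, taken over unit bulk vectors.

The Sudakov–Fernique inequality says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected maximum [16, Theorem 2.2.3]. For unit vectors,
$$\|\xi\eta^T-\xi'\eta'^T\|_F^2\le|\xi-\xi'|^2+|\eta-\eta'|^2.$$
We may thus replace $\xi^TG\eta$ by $g^T\xi+g'^T\eta$, with independent $g,g'\sim\mathcal N(0,I/n)$. The expected maximum is at most $2\sum_j\mathbb E\big||\Pi_jg|-\sqrt{\gamma_j}\big|$, which tends to $0$. The variance of the maximum is at most $1/n$ by the Gaussian Poincaré inequality. So $\mathbb E\zeta^2\to0$.

For bulk vectors, $|\xi||\eta|\le|L\xi||R\eta|/\omega$. Admissibility and a balanced factorization then give
$$\langle G,H'\rangle\le(1+\zeta/\omega)\varphi(H')\quad\text{for every bulk matrix }H'.\tag{13}$$

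*Localization.* Apply Lemma 2 with $M=0$ and the given $d$. Transport the splitting of the core through the levels by the isometries $A_j,B_j$. Let $P_i$ and $Q_i$ project onto the row and column subspaces generated by summand $i$. These projections commute with the level projections and with $L$ and $R$, respectively. Their ranges have dimension at most $2^dk_i$ in each bulk block. Also $\Gamma=\sum_iP_i\Gamma Q_i$.

On each side, let $\chi$ act by $\cos(\pi\nu/(2d))$ on level $\nu$ and by $0$ elsewhere. Put $\chi'=(I-\chi^2)^{1/2}$. Since $\Gamma$ joins only adjacent levels, the cosine subtraction formula gives the first identity below. The second follows from Lemma 2.
$$\chi\Gamma\chi+\chi'\Gamma\chi'=c_d\Gamma,\qquad \chi'G'\chi'=G'.$$

Given $\|H\|_F\le1$, put $H_i=P_i\chi H\chi Q_i$ and $H'=\chi'H\chi'$. Then $H'$ is a bulk matrix, $\sum\|H_i\|_F^2\le1$, and
$$\langle G,H\rangle=c_d^{-1}\sum_i\langle\Gamma,H_i\rangle+(c_d^{-1}-1)\langle\Gamma,H'\rangle+\langle G,H'\rangle+\langle\Delta,H-H'\rangle.$$
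Since $A_j=\Pi_jA_j$ and $B_j=\Pi_jB_j$ are contractions, $\langle\Gamma,Z\rangle\le N(Z)$ for every $Z$. With (11) and (13), this yields
$$\langle G,H\rangle\le t\sum_iN(H_i)+t\varphi(H')+2\|\Delta\|_F.$$

Next, $\varphi(H)\ge\sum_i\varphi(H_i)+\varphi(H')$. The linear terms agree because $\chi=I$ on the core and $E_0$ is block diagonal. For the nuclear norms, take a balanced factorization of $H$ and apply (10) to each piece, using
$$\sum_i\|LP_i\chi\xi\|_F^2+\|L\chi'\xi\|_F^2=\|L\xi\|_F^2$$
and the same identity for $\eta$.

Therefore
$$\langle G,H\rangle-t\varphi(H)\le t\sum_i\sqrt{\psi^{(i)}_{2^dk_i}(1)}\,\|H_i\|_F+2\|\Delta\|_F.$$
The Cauchy–Schwarz inequality and (8) finish the proof, with $\varepsilon_2=2\|\Delta\|_F$. ∎

### E. Proof of Proposition 2

**(a), (b).** Keep the weights and the core fixed. Choose auxiliary dimensions $n_j\to\infty$ with $n_j/n\to\gamma_j$, and compare the two parts of Lemma 3 at $t=1/c_d+\zeta/\omega$. Letting $n\to\infty$ and then $M\to\infty$ gives
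$$\psi(1/c_d)\le c_d^{-2}\sum_i\psi^{(i)}_{2^dk_i}(1).$$
With one summand, this is (b).

The function $\psi$ is a supremum of continuous functions, so it is lower semicontinuous. Letting $d\to\infty$ gives $\psi(1)\le\sum_i\psi^{(i)}(1)$. For the reverse inequality, place test matrices for different summands on disjoint bulk coordinates. Both $N$ and $\varphi$ are additive over such direct sums. Optimizing the norms of the pieces proves (a).

**(c)** We may assume $p_2=q_2=\bar p\ge2$. Suppose $H$ has rank greater than $2k$, and let $H=\xi\eta^T$ be balanced. Some unit vector $v$ satisfies $\xi_0v=\eta_0v=0$. Then
$$Sv=\bar p\,\xi^T\xi v=\bar p\,\eta^T\eta v.$$

Put $H_1=(\xi v)(\eta v)^T$. We have $N(H_1)=2v^TSv/\bar p\le v^TSv$. Also $\varphi(H-H_1)\le\varphi(H)-v^TSv$, by (10). So removing $H_1$ does not decrease $N-\varphi$. It lowers the rank, and it does not increase the norm, because
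$$\|H\|_F^2-\|H-H_1\|_F^2=\frac{2|Sv|^2-(v^TSv)^2}{\bar p^2}\ge0.$$

Repeating this step leaves a matrix of rank at most $2k$. After rotating its bulk rows and bulk columns, it uses at most $2k$ bulk coordinates on each side. ∎

### F. Proof of Theorem 1

Scale the weights so that $t_0=1$, and write
$$F^*=\inf_{t\ge1}\{t^2\beta+\psi(t)\}=r(\Psi-2).$$

*Upper bound.* Fix $t\ge1$ and apply Lemma 3(b) to the weights $tw$. In (9), use the scale $t\tau$, where $\tau=1/c_d+\zeta/\omega$. Since $g$ is independent of $G$,
$$\frac\delta n\le2r+t^2\beta\,\mathbb E\tau^2+\mathbb E\big(\tau\sqrt{\psi(t)}+\varepsilon_2\big)^2.$$

Testing (3) on coordinate vectors gives $\omega\ge2\min_{j\in J}\sqrt{\gamma_j}$. For wide priors with $\gamma=0$, it gives $w_4\ge2$, and hence $\omega\ge2w_{\min}/w_{\max}$. So $\mathbb E\tau^2\to c_d^{-2}$ with the stated uniformity. As $k=O(r)$,
$$\delta/n\le(c_d^{-2}+o(1))\big(2r+t^2\beta+\psi(t)\big).$$
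Take the infimum over $t$, and let $d\to\infty$.

*Lower bound.* Fix $d$ and a large $M\ge2^d$, and put $\epsilon=\sqrt{B/M}$. We claim that for all $t\ge0$,
$$t^2\beta+\psi_{Mk}(t)\ge\min\{(1-\sqrt\epsilon)^2c_d^2F^*,\ Br\}.\tag{14}$$

Suppose first that unit vectors $\alpha,\alpha'\in\mathbb R^J_+$ satisfy
$$\sum_j\sqrt{\gamma_j}(\alpha_j+\alpha_j')-t\Big(\sum_jp_j\alpha_j^2\Big)^{1/2}\Big(\sum_jq_j\alpha_j'^2\Big)^{1/2}>\epsilon.\tag{15}$$
The bulk matrix $(Mk)^{-1/2}\,\alpha\alpha'^T\otimes I_{Mk}$ then gives $\psi_{Mk}(t)\ge Mk\epsilon^2\ge Br$.

Suppose instead that (15) fails for every pair. We show that $t\ge1-\sqrt\epsilon$. Take a maximizer in (3), and let $\Lambda>0$ be the common value of its numerator and denominator. Then $(1-t)\Lambda\le\epsilon$, which suffices if $\Lambda\ge\sqrt\epsilon$.

Since $\Lambda\ge2\min_{j\in J}\sqrt{\gamma_j}$, for large $M$ the only remaining case is that of wide priors with $\gamma=0$ and $\Lambda=\alpha_2+\alpha_2'<\sqrt\epsilon$. There $\alpha_1,\alpha_1'\ge\sqrt{1-\epsilon}$. The failure of (15) on coordinate vectors gives $tw_2,tw_3\ge1-\epsilon$. By Cauchy–Schwarz,
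$$t\Lambda\ge tw_2\alpha_1\alpha_2'+tw_3\alpha_2\alpha_1'\ge(1-\epsilon)^{3/2}\Lambda.$$
Again $t\ge1-\sqrt\epsilon$.

Put $t'=\max\{t,1\}$. Since $N\ge0$, we have $N-t\varphi\ge(t/t')(N-t'\varphi)$. Proposition 2(b), applied to $t'w$, now gives
$$t^2\beta+\psi_{Mk}(t)\ge(t/t')^2\big(t'^2\beta+\psi_{Mk}(t')\big)\ge(1-\sqrt\epsilon)^2c_d^2F^*.$$
This proves (14).

By Lemma 3(a) and the triangle inequality in $\mathbb R^2$, the square root of the minimum in (9) is at least the square root of the right side of (14), minus $|g|+\varepsilon_1$. This error has $L^2$ norm $o(\sqrt r)$, uniformly. Letting $n\to\infty$, then $M\to\infty$, then $d\to\infty$, proves (4).

*Fixed weights.* With $t_0=1$ we have $w_{\min}\le2$. If $w_{\max}/w_{\min}$ is bounded, then $\beta$, $\|E\|_F^2$ and $\psi_{4k}(1)$ are all $O(r)$. Proposition 2(b) with $d=2$ gives $\Psi=O(1)$. The first assertion follows from (4). ∎

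### G. Proof of Theorem 2

We use asymptotic freeness in the following form. A square matrix with independent centered Gaussian entries of variance one over its size converges in probability, in $*$-distribution, jointly with any bounded convergent deterministic family, to a circular element $*$-free from that family. This follows from [10, Theorem 5.4.5], applied to its Hermitian and skew-Hermitian parts. Thus $(G,L,R,E)$ converges to $(\sqrt{1-\kappa}\,C,L_\infty,R_\infty,E_\infty)$.

Fix $t>0$. For matrices, let $\|\cdot\|_2$ be the Frobenius norm divided by $\sqrt{n-r}$. Both for matrices and in the limit algebra, the metric projection onto $\{\|W\|\le1\}$ is
$$\pi(W)=W\min\{1,(W^*W)^{-1/2}\}.$$
The minimizer of $\|G/t-E-LWR\|_2$ over this ball is the fixed point of
$$W\mapsto\pi\big(W+w_{\max}^{-2}L(G/t-E-LWR)R\big).$$

The self-adjoint operator $W\mapsto L^2WR^2$ has spectrum in $[w_{\min}^2,w_{\max}^2]$. So the displayed map contracts $\|\cdot\|_2$ by the factor $1-w_{\min}^2/w_{\max}^2$, in every dimension and in the limit algebra. Its iterates from $0$ therefore converge at a common geometric rate.

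On the event $\|G\|\le3$, whose probability tends to one, each fixed iterate is uniformly approximable by $*$-polynomials in $G,L,R,E$. Its objective value thus converges to that of the corresponding limiting iterate. It follows that $\operatorname{dist}^2(G,t\mathcal C)/(n-r)$ converges in probability to the limiting minimum over $Z=tW$.

After division by $\sqrt n$, the distance is Lipschitz in $t$, with a constant depending only on $w$. Since $\beta\ge rw_{\min}^2$, the minimizing $t$ in (9) lies in a fixed bounded interval with probability tending to one. So the minima over $t$ converge as well. Finally, the minimum in (9), divided by $n$, is at most $(g^2+\|G\|_F^2)/n$, which is uniformly integrable. Taking expectations proves the theorem. ∎

### H. Proof of Theorem 3

For small real $\epsilon$, take
$$p_1=1+\frac1{1+\epsilon\gamma_2},\qquad p_2=1+\frac1{1-\epsilon\gamma_1},\qquad q=(2,2).$$
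Then $E=0$, and (5) and (6) hold with $\sigma=\sigma'=1$. Hence
$$\Psi\le2+\beta/r=6-2\epsilon(o_u-\gamma)+O(\epsilon^2).$$
Taking $\epsilon=0$ gives the upper bound $6$. If $\lim o_u\ne\gamma$, a small $\epsilon$ of the appropriate sign gives a strict improvement. The same argument applies to $o_v$.

Now let both overlaps tend to $\gamma$, and take any sequence of admissible weights. By (2),
$$\frac\beta r\ge\frac1r\sum_{i,j}O_{ij}^2x_iy_j=\sum_{a,b=1}^2\pi_{ab}\,p_aq_b.$$
The matrix $(O_{ij}^2)$ is doubly stochastic, so $\pi$ is a probability distribution with marginals $(o_u,1-o_u)$ and $(o_v,1-o_v)$.

Along any subsequence on which $\pi\to\bar\pi$, we have $\pi\ge(1-o(1))\bar\pi$ entrywise. Both marginals of $\bar\pi$ are $(\gamma_1,\gamma_2)$. The AM–GM inequality gives
$$\beta/r\ge(1-o(1))\prod_jp_j^{\gamma_j}\prod_jq_j^{\gamma_j}.$$
The geometric mean is superadditive and dominates the harmonic mean. By (5), the two products are therefore at least $\sigma+1/\sigma'$ and $\sigma'+1/\sigma$. Their product is at least $4$.

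Thus $\inf_w\Psi\ge6-o(1)$, and the uniform lower bound in (4) completes the proof. ∎

### I. Proof of Theorem 4

Here $O$ does not depend on the weights, and we choose bases with $O=I$.

**(a)** On the hyperplane $x=y$, the map $(p,q)\mapsto(x,\ell,\ell')$ is linear and injective. So $\beta$ is a positive definite quadratic form there.

We have $a^2=p_1+p_2-x-\ell^2/x$, and similarly for $b^2$. Let $\hat\xi,\hat\eta$ denote the first $r$ rows of $\xi,\eta$. Then
$$2\langle E,\xi\eta^T\rangle+\|L\xi\|_F^2+\|R\eta\|_F^2$$
equals a linear function of $(p,q)$ minus $\|\ell\hat\xi-\ell'\hat\eta\|_F^2/x$. It is therefore concave. By (10), $\varphi(H)$ is concave for each $H$.

Hence $\sqrt{\psi(1)}$ and, by (8), $\operatorname{dist}(G,\mathcal C)$ are nonnegative convex functions of $(p,q)$, for every $G$. So are their squares. The claim follows, since
$$\mathbb E\operatorname{dist}^2(G_0,\partial f(X))=r(2n-r)+\beta+\mathbb E\operatorname{dist}^2(P_{T^\perp}G_0,\mathcal C).$$

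**(b)** By (12), admissibility is a family of linear inequalities in $(p,q)$. These inequalities force $p,q\ge0$ and $p_1q_2,\,p_2q_1\ge\gamma_2>0$. The admissible set is therefore closed and convex in $\mathbb R^4$, and $\beta$ has a unique minimizer on its intersection with $x=y$. We show that $\psi(1)=0$ at this point.

Increasing a coordinate of $(p,q)$ preserves admissibility. So all partial derivatives of
$$\beta/r=xy+\ell^2y/x+\ell'^2x/y$$
are nonnegative at the minimizer. Assume $p_1\le p_2$ and $q_1\le q_2$. The other cases follow by exchanging the two indices and replacing the corresponding angle by its complement.

Put $\lambda=1-p_1/x$ and $\lambda'=1-q_1/y$. Then
$$\partial_{p_1}\frac\beta r=y\cos^2\theta_u\Big(1-\frac{\ell^2}{x^2}+\frac{\ell'^2}{y^2}-2\lambda\Big),\qquad \partial_{q_1}\frac\beta r=x\cos^2\theta_v\Big(1+\frac{\ell^2}{x^2}-\frac{\ell'^2}{y^2}-2\lambda'\Big).$$
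Adding the two brackets gives $\lambda+\lambda'\le1$.

With $K=(p_2-p_1)\cos^2\theta_u$ and $K'=(q_2-q_1)\cos^2\theta_v$, direct substitution gives
$$a^2-p_1=(1-\lambda)K,\qquad b^2-q_1=(1-\lambda')K',\qquad E_{ii}^2=\lambda\lambda'KK'.$$
Hence $E_{ii}^2\le(a^2-p_1)(b^2-q_1)$. For wide priors, (5) gives $\sigma\le p_1$ and $\sigma'\le q_1$. So (6) holds, and $\psi(1)=0$.

It follows that $\Psi(w^*)=\Psi^*=\inf_w\Psi(w)$. The upper bound in (4) at the fixed weights $w^*$, together with the uniform lower bound, gives both limits.

**(c)** Symmetry and uniqueness give $p=q$. Conditions (5) are convex, so averaging the solutions $(\sigma,\sigma')$ and $(\sigma',\sigma)$ lets us take $\sigma=\sigma'$.

Let $\gamma>0$. Then $\sum\gamma_j/(p_j-\sigma)=\sigma$, since otherwise $p$ could be scaled down. Therefore, for some $0<\mu<1$,
$$p=\Big(\sigma+\frac{\gamma}{\sigma\mu},\ \sigma+\frac{1-\gamma}{\sigma(1-\mu)}\Big).$$
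Every $p=q$ of this form is admissible, and
$$x^2+2\ell^2=\sigma^2+2A+\frac{A^2+2D^2}{\sigma^2}.$$
The minimum over $\sigma$ is $2A+2z$, attained at $\sigma^2=z$.

Let $\gamma=0$. We must minimize the convex function $x^2+2\ell^2$ subject to $p_1\ge\sigma$ and $p_2\ge\sigma+1/\sigma$. When both constraints are active, it equals $\sigma^2+2\sin^2\theta+z^2/\sigma^2$, which is stationary at $\sigma^2=z$. At that point its $p_2$-derivative is positive, and its $p_1$-derivative is $2\cos^2\theta\,(z-\sin^2\theta)/\sigma\ge0$. The KKT conditions hold, which proves (7).

**(d)** By Proposition 2(a), $\Psi$ does not depend on $n$ or $r$. By (4), the limit exists and equals $\inf_w\Psi$.

For admissible weights with $x=y$, we have $p_2q_2\ge4$, and so $\bar p=(p_2+q_2)/2\ge2$. Also $\ell=(p_2-x)\tan\theta$ and $\ell'=(q_2-x)\tan\theta$. Hence
$$\frac\beta r\ge x^2+2(\bar p-x)^2\tan^2\theta\ge\frac{2s^2\bar p^2}{1+s^2}\ge\frac{8s^2}{1+s^2}.$$

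For the upper bound, take $p=q=(8s^2,2)$. As $\theta\to0$, we have $a^2-1\to3/5$ and $E_{ii}\to2/5$. So (5) and (6) hold with $\sigma=\sigma'=1$ for small $\theta$. Proposition 1 gives
$$\Psi=2+x^2+2\ell^2=2+8s^2+O(s^4).\qquad∎$$
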